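# Eight Is the Best Order of Noise Bias That Iterative Inversion Can Guarantee for Smooth Symmetric Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Blind Source Separation (BSS) algorithms adapt a matrix until its outputs satisfy $E[f(\mathbf y)g^T(\mathbf y)]=\mathbf I$. Gaussian sensor noise of small amplitude $\sigma$ biases their solutions, usually by an amount of order $\sigma^2$. This paper determines how much of that bias can be removed by the choice of two fixed functions, when the sources are real and symmetric.

We construct one bounded pair that has a locally stable equilibrium with crosstalk $O(\sigma^8)$ for all non-Gaussian sources with smooth, rapidly decreasing densities. It uses no information about the noise. No pair of class $C^6$ with polynomially bounded derivatives can guarantee a higher order for the equilibria that continue a stable noiseless solution. For generic perturbations of sources with a nonnegative characteristic function, the order is at most ten, and ten is attained for some of them. If every source characteristic function crosses zero with negative slope, an elementary pair has no bias at all.

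## 1 Introduction

The aim of BSS is to recover independent signals from an unknown mixture. We consider $N\ge2$ real independent sources observed in noise,

$$\mathbf x=\mathbf H\mathbf s+\sigma\mathbf n. \tag{1}$$

The matrix $\mathbf H$ is invertible. The vector $\mathbf n$ is zero-mean Gaussian, independent of $\mathbf s$, with an unknown nonsingular covariance $\boldsymbol\Sigma$. Throughout the paper, source laws are symmetric about zero and have moments of all orders.

The outputs are $\mathbf y=\mathbf W\mathbf x$, and the overall system is $\mathbf G=\mathbf W\mathbf H$. We call $\mathbf G$ *separating* if it has exactly one nonzero entry in each row and column. Its *crosstalk* $\Delta(\mathbf G)$ is its Frobenius distance to the separating matrices.

Cruces, Cichocki and Castedo [1] derived several BSS algorithms, including those of [2, 4, 5], from the iterative inversion rule

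$$\mathbf W\leftarrow\mathbf W-\mu(\mathbf R-\mathbf I)\mathbf W,\qquad R_{ij}=E[f(y_i)g(y_j)], \tag{2}$$

which they call II2. We take the same two scalar functions in all channels. An *equilibrium* is an invertible $\mathbf G$ at which $\mathbf R=\mathbf I$.

One reason given in [1] for allowing two nonlinearities is that they may improve robustness to Gaussian noise, but the analysis there is noiseless. Later methods treat the bias by leaving the family (2). Some use the noise covariance [7, 9], and others combine several averages nonlinearly, as cumulants do [6, 11, 15]. To our knowledge, the improvement available within (2) has not been determined.

The main contribution of this paper is a sharp answer for small noise. For typical sources, one nonlinearity cannot bring the crosstalk below order $\sigma^2$. Two nonlinearities bring it to $O(\sigma^8)$ for all non-Gaussian sources with Schwartz densities. For each pair satisfying the regularity conditions of Section 2, order $\sigma^8$ cannot be improved at almost every small perturbation of logistic or Laplace sources, as long as the equilibria stay in a compact set of invertible matrices.

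Section 2 turns the cancellation of noise into functional equations, and Section 3 gives three solutions. Section 4 compares them with existing algorithms. Section 5 states the stability and bias results, and Section 6 concludes. The proofs are in the appendices.

## 2 Noise Cancellation as a Functional Equation

Let the subscripts $e$ and $o$ denote the even and odd parts of a function, and put

$$h=1-(fg)_e=1-f_eg_e-f_og_o. \tag{3}$$

The outputs are symmetric, so for every $\mathbf G$

$$R_{ii}=1-E[h(y_i)]. \tag{4}$$

A pair $(f,g)$ is *regular* if $f,g\in C^6$, their derivatives up to order six grow at most polynomially, and $h\not\equiv0$. The last requirement only excludes pairs for which the Jacobian of $\mathbf R$ is singular everywhere.

Write $\mathbf y=\mathbf G(\mathbf s+\sigma\mathbf z)$, where $\mathbf z$ has covariance $\mathbf C=\mathbf H^{-1}\boldsymbol\Sigma\mathbf H^{-T}$. At $\mathbf G=\operatorname{diag}(a_i)$, the noises in outputs $i\ne j$ have covariance $c=\sigma^2a_ia_jC_{ij}$. Price's theorem [13] states that, with the noise variances held fixed,

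$$\frac{\partial^k}{\partial c^k}E[f(y_i)g(y_j)]=E[f^{(k)}(y_i)g^{(k)}(y_j)].$$

The two outputs are independent when $c=0$. Taylor's formula therefore gives, for $K\le6$ and uniformly over bounded gains,

$$R_{ij}=\sum_{k=0}^{K-1}\frac{(\sigma^2a_ia_jC_{ij})^k}{k!}\,E[f^{(k)}(y_i)]\,E[g^{(k)}(y_j)]+O(\sigma^{2K}). \tag{5}$$

The algorithm sets its gains so that $E[h(y_i)]=0$. This removes the $k$th term of (5) whenever the following condition holds:

> $(\mathrm C_k)$ The even part of $f^{(k)}$ or of $g^{(k)}$ is a constant multiple of $h$, possibly zero.

A term can also vanish because the pair has been tuned to one exact source law, which a blind algorithm cannot rely on. To discard such coincidences, let $\gamma_l$ be the centered Gaussian law of variance $1+1/l$. For $\delta>0$, a *$\delta$-perturbation* of a law $p$ is

$$q=\frac{p+\sum_{l\ge1}t_l\gamma_l}{1+\sum_{l\ge1}t_l},\qquad 0<t_l<2^{-l}\delta. \tag{6}$$

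It lies within $\delta$ of $p$ in total variation. "Almost every" refers to independent, uniformly distributed weights $t_l$.

## 3 Noise Cancelling Algorithms

**Order eight.** Let $\phi$ be an odd solution of

$$\phi'\phi'''+\phi\phi''=-1, \tag{7}$$

and define

$$f=1+\phi+\phi',\qquad g=-f''. \tag{8}$$

Then (3) gives $h=\phi'''$, and

$$g_e=g_o'=-h,\qquad f_e''=f_o'''=h.$$

Thus $(\mathrm C_0)$–$(\mathrm C_3)$ hold.

Equation (7) is singular at the extrema of $\phi$, and a solution can be continued past an extremum in more than one way. This leaves enough freedom to stabilize the algorithm.

**Lemma 1.** *There are $m>0$ and an odd solution $\phi\in C^9(\mathbb R)$ of (7), bounded together with its first nine derivatives, with the following property. For every odd $\psi\in C_c^\infty(\mathbb R)$ with $|\psi|\le m$, there is a sequence $b\to\infty$ along which*

$$\int\phi(bs)w(s)\,ds\longrightarrow\int\psi(s)w(s)\,ds\qquad\text{for all }w\in L^1.$$

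The proof is in Appendix A. From now on, (8) is formed with this $\phi$.

**Order ten.** A second pair is the solution of

$$f''=g,\qquad g'=1-fg,\qquad f(0)=g(0)=0,\quad f'(0)=-2. \tag{9}$$

Both functions are odd and $g'=f'''=h$, so $(\mathrm C_0)$–$(\mathrm C_4)$ hold. Appendix B shows that the pair is globally defined and regular.

**No bias.** A third pair is

$$g(y)=\cos y+\sin y,\qquad f(y)=g(y)-1-yg'(y). \tag{10}$$

Here $h(y)=\cos y$, and every $(\mathrm C_k)$ holds.

### 3.1 Practical Considerations

None of these pairs requires an estimate of $\sigma$ or $\boldsymbol\Sigma$. Replacing $\mathbf R$ by $f(\mathbf y)g^T(\mathbf y)$ gives an on-line rule with mean field (2), provided the step size does not depend on the current sample. Our results concern this mean field. They do not bound the sampling error or the basins of attraction.

The pair (8) serves to locate the limit of the family. Its gains and constants may be very large, and we do not propose it as a replacement for cumulant methods. The pair (10) is easy to implement. It applies, for example, to binary, equiprobable PAM and uniform sources.

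## 4 Relation with Existing Algorithms

**Natural gradient algorithm.** The rule of [2, 4] has $g(y)=y$. Under the assumptions of Theorem 2, its crosstalk is at least of order $\sigma^2$, whatever regular $f$ is used. The same is true after interchanging the two functions.

**Two odd nonlinearities.** Odd functions are the customary choice in the rule of [5]. For generic perturbations of unimodal sources with nonnegative characteristic function, they also leave a crosstalk of order at least $\sigma^2$. The even parts in (8) are thus essential, although the sources are symmetric.

**Cumulant algorithms.** The statistics used in [6, 11, 15] are unaffected by Gaussian noise. Theorem 2 shows that no regular pair gives (2) this property for general sources. This marks a boundary of the unified view in [1].

**Universal nonlinearities.** Mathis and Douglas [12] ruled out a universal nonlinearity with a convergent Taylor series for the natural gradient rule. The pair (8) is outside that setting: it has two nonlinear functions of finite smoothness, and it works at a gain that depends on the source.

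**Borrowed devices.** Storing a dense family of shapes in one function goes back to Birkhoff [3]. The switching rule of Appendix A is sigma-delta modulation [10]. The use of zeros of a characteristic function to cancel a periodic nonlinearity, which underlies (10), is known from dither theory [14].

## 5 Stability and Bias Analysis

An equilibrium $\mathbf G$ is called *stable* if the derivative of $\boldsymbol\epsilon\mapsto\mathbf R((\mathbf I+\boldsymbol\epsilon)\mathbf G)$ at zero has only eigenvalues with positive real part. For every sufficiently small $\mu$, rule (2) then converges to $\mathbf G$ exponentially from a neighborhood.

**Theorem 1.** *Assume that*

1. *each source has a non-Gaussian density in the Schwartz class;*
2. *$f$ and $g$ are given by (8).*

*Then, for all sufficiently small $\sigma\ge0$, there is a stable equilibrium $\mathbf G_\sigma$. The matrix $\mathbf G_0$ is separating, $\mathbf G_\sigma\to\mathbf G_0$ as $\sigma\to0$, and*

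$$\Delta(\mathbf G_\sigma)=O(\sigma^8).$$

The pair is the same for every $N$, all such sources and every noise covariance. The constant and the range of $\sigma$ depend on them.

**Theorem 2.** *Assume that*

1. *$(f,g)$ is a regular pair;*
2. *the source laws are $\delta$-perturbations of $p_1,\dots,p_N$, and the characteristic function of $p_1$ is nonnegative;*
3. *$\mathbf C$ is not diagonal.*

*Then the following holds for almost every choice of the perturbations. For each compact set $\mathcal K$ of invertible matrices there are $c,\sigma_0>0$ such that, for $0<\sigma<\sigma_0$, every equilibrium in $\mathcal K$ satisfies*

$$\Delta(\mathbf G)\ge c\,\sigma^r,$$

*where one may take*

- *(a) $r=10$ in all cases;*
- *(b) $r=8$ if $p_1$ is unimodal;*
- *(c) $r=2$ if $f$ or $g$ is linear, or if both are odd and $p_1$ is unimodal.*

The third assumption excludes the case in which the noise can be absorbed into independent sources. The next theorem shows that the exponent in (a) is sharp, and that the assumption on the characteristic function is needed.

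**Theorem 3.**

*(a) There are a three-point law $p$ with positive characteristic function and a $\delta>0$ with the following property. If every source law is a $\delta$-perturbation of $p$, then the conclusion of Theorem 1 holds for the pair (9), with $\Delta(\mathbf G_\sigma)=O(\sigma^{10})$.*

*(b) Suppose that the characteristic function $\chi_i$ of each source has a zero $a_i>0$ with $\chi_i'(a_i)<0$. Then $\operatorname{diag}(a_i)$ is a stable equilibrium of the pair (10) for every $\sigma$ and $\boldsymbol\Sigma$.*

Theorems 1 and 3 are proved in Appendix B, and Theorem 2 in Appendix C.

**Corollary 1.** *No regular pair satisfies Theorem 1 with $o(\sigma^8)$ in place of $O(\sigma^8)$. If $\mathbf C$ is not diagonal, the crosstalk in Theorem 1 has exact order $\sigma^8$ for almost every perturbation of logistic sources.*

*Proof.* The logistic density is unimodal, and its characteristic function $\pi t/\sinh\pi t$ is positive. Its perturbations (6) are Schwartz densities with exponential tails, so they are not Gaussian. Theorem 1 and Theorem 2(b) both apply to them. □

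**Corollary 2.** *Theorems 1–3 also hold for the II1 algorithm of [1], $\mathbf W\leftarrow(\mathbf I+\mu(\mathbf R-\mathbf I))^{-1}\mathbf W$.*

*Proof.* It has the same equilibria as (2), and the same linearization at each of them. □

## 6 Conclusions

A second nonlinearity does improve the robustness of iterative inversion to Gaussian noise. For symmetric non-Gaussian sources with Schwartz densities, it raises the guaranteed order of the bias to eight, and no regular pair guarantees more. For generic perturbations of a given law, an order above eight requires that the law be non-unimodal or that its characteristic function change sign. An order above ten requires the sign change.

The stability results are local. We have not treated skewed sources, nonsmooth pairs or pairs that vary with the channel. For densities that are not smooth, such as the Laplace density, the lower bound applies, but we have not shown that it is attained.

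## A Construction of the Function $\phi$

### A.1 Periodic solutions

Consider the system, in an independent variable $x$,

$$u'=P,\qquad 2uP'=-1-xP,\qquad u>0. \tag{11}$$

It is invariant under $(x,P)\mapsto(-x,-P)$, and $P'<0$ at every zero of $P$. For $x>0$ the second equation reads $P'=-\frac{x}{2u}(P+1/x)$. Variation of constants gives:

> $(*)$ If $0<x_0<x$, then $P(x)$ is a convex combination of $P(x_0)$ and the numbers $-1/t$ with $x_0\le t\le x$.

Suppose that $P(x_0)<0$ at some $x_0>0$. By $(*)$, to the right of $x_0$ the function $P$ is bounded and $P(x)\le-c/x$ for some $c>0$. Hence $u$ decreases to zero at a finite point $M$. Since $u=O(M-x)$, the variable $\tau=\int dx/(2u)$ tends to infinity at $M$.

We use the elementary fact that if $dZ/d\tau=B-AZ$, with $A\to A_*>0$ and $B\to B_*$, then $Z\to B_*/A_*$. Applied to (11), it gives $P\to-1/M$. Differentiating (11) $n$ times gives

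$$2uP^{(n+1)}+(x+2nP)P^{(n)}=-nP^{(n-1)}-2\sum_{j=2}^n\binom nj P^{(j-1)}P^{(n+1-j)}.$$

The right side involves only $P,\dots,P^{(n-1)}$. The coefficient $x+2nP$ tends to $M-2n/M$, which is positive if $M\ge4$ and $n\le7$. By induction, when $M\ge4$, the functions $P,\dots,P^{(7)}$ have limits at $M$ that **depend only on $M$**.

Now suppose that a solution of (11) lives on $(-M',M)$ and ends in this way on both sides, with $M,M'\ge4$. Then $P$ is $C^7$ on the closed interval and is nonzero at its ends. The motion

$$\phi''=P(\phi),\qquad \tfrac12\phi'^2=u(\phi)$$

is a periodic $C^9$ oscillation between $-M'$ and $M$. It solves (7), because $\phi'\phi'''=2u(\phi)P'(\phi)$.

At a maximum, the derivatives of $\phi$ up to order nine are determined by $P(M),\dots,P^{(7)}(M)$, and hence by $M$. Two such oscillations with the same maximum can therefore be joined there to form a $C^9$ solution of (7). By symmetry, the same holds at a common minimum.

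### A.2 Two oscillations with the same maximum

*A symmetric oscillation.* Take $u(0)=U>0$ and $P(0)=0$. Then $u$ is even and $P<0$ for $x>0$, so the solution lives on an interval $(-M(U),M(U))$. As long as $u\ge U/2$, we have $|P'|\le(1+x|P|)/U$. It follows that $M(U)\to\infty$ as $U\to\infty$.

The function $M(U)$ is continuous. Indeed, fix $U$, write $M=M(U)$, and let $\eta>0$ be small. Choose $x_0\in(M-\eta,M)$ with $u(x_0)<\eta$ and $P(x_0)<-1/(2M)$. Solutions with nearby initial values reach $x_0$ and satisfy the same two inequalities. By $(*)$, they end within distance $2M\eta$ of $x_0$.

Consequently every sufficiently large $M$ is the amplitude of an odd periodic solution of (7).

*An oscillation with positive mean.* Take $u(-4)=1$ and $P(-4)=L$, with $L$ large. To the left of $-4$, the reflected form of $(*)$ gives $P(x)\ge1/|x|$. The solution therefore ends at a point $-M'$ with $4<M'\le4e$.

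To the right, $u\ge1$ as long as $P>0$. The function $P$ must reach a first zero $x_*$. Otherwise it would be positive and decreasing for $x>0$, so that $u=O(x)$, and then $P'\le-1/(2u)$ would force $P\to-\infty$. Up to $x_*$ we have $P'\ge-(1+|x|P)/2$, which shows that $x_*\to\infty$ as $L\to\infty$. Beyond $x_*$, the solution ends at some $M>x_*$.

Follow the associated motion from $-M'$ up to $M$.

- On $[-M',-4]$, the speed rises from $0$ to $\sqrt2$ with acceleration at least $1/(4e)$.
- On $[-4,0]$, the speed is at least $\sqrt2$.
- On $[x_*,M]$, the speed falls from at least $\sqrt2$ to $0$, with deceleration at most $1/x_*$ by $(*)$.

The first two stages contribute an amount to $\int\phi$ that is bounded independently of $L$. The last stage lasts at least $x_*$ and so contributes at least $x_*^2$. The remaining stage contributes positively, and the descent is the time reversal of the ascent. Thus the integral $J$ of $\phi$ over a period is positive for large $L$.

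Fix $L$ so large that $J>0$ and that $M\ge4$ is also the amplitude of a symmetric oscillation.

### A.3 Joining the oscillations

Equation (7) is invariant under $\phi\mapsto-\phi$. Form two blocks, each starting and ending at the maximum $M$:

- The *positive block* is one period of the oscillation with positive mean. Its integral is $J$.
- The *negative block* descends to $-M$ along the symmetric oscillation, runs through one period of the negative of the other oscillation, and returns to $M$ along the symmetric one. Its integral is $-J$.

Let $T$ be the length of the longer block, and put $m=J/T$.

By separability, we can choose odd continuous functions $\psi_n$, bounded by $m$ and compactly supported away from zero, such that every $\psi$ in Lemma 1 is the uniform limit of a subsequence. Choose $r_n\ge n$ such that $\psi_n$ is supported in $1/r_n\le|s|\le r_n$. Then choose $b_n\to\infty$ so that the sets $b_n/r_n\le|y|\le b_nr_n$ are disjoint, and put

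$$\theta(y)=\sum_n\psi_n(y/b_n).$$

We have $|\theta|\le m$. For each $\psi$, along a suitable subsequence, $\theta(b_ns)\to\psi(s)$ for all $s$.

Start $\phi$ at $\phi(0)=0$ with the rising quarter period of the symmetric oscillation. Then append blocks according to the accumulated error

$$\mathcal E(y)=\int_0^y(\phi-\theta).$$

Use the positive block when $\mathcal E\le0$ and the negative block otherwise. The former changes $\mathcal E$ by an amount in $[0,2J]$, and the latter by an amount in $[-2J,0]$. Hence $\mathcal E$ stays bounded.

Extend $\phi$ as an odd function. It is a $C^9$ solution of (7), and its derivatives are bounded because only finitely many shapes occur. For $w\in C_c^\infty$,

$$\int\big(\phi(bs)-\theta(bs)\big)w(s)\,ds=-\frac1b\int\mathcal E(bs)w'(s)\,ds\longrightarrow0.$$

Dominated convergence now gives the limit in Lemma 1 for these $w$. Since $\phi$ is bounded, the limit extends to all $w\in L^1$. □

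## B Stability and Bias of the Three Pairs

**Lemma 2.** *Let a regular pair satisfy $(\mathrm C_0),\dots,(\mathrm C_{K-1})$, with $K\le6$, and let $g_e$ and $g_o'$ be multiples of $h$. Suppose that there are gains $a_i>0$ such that the noiseless outputs $y_i=a_is_i$ satisfy*

$$E[h(y_i)]=0,\quad E[y_ih'(y_i)]<0,\quad E[f'(y_i)]>0,\quad E[y_ig(y_i)]>0. \tag{12}$$

*Then for small $\sigma$ there are stable equilibria $\mathbf G_\sigma\to\mathbf G_0=\operatorname{diag}(a_i)$ with $\Delta(\mathbf G_\sigma)=O(\sigma^{2K})$.*

*Proof.* At $\sigma=0$ we have $E[g(y_j)]=E[g'(y_j)]=0$, so $\mathbf R(\mathbf G_0)=\mathbf I$. By independence, the first-order changes at $(\mathbf I+\boldsymbol\epsilon)\mathbf G_0$ are

$$\begin{aligned}dR_{jj}&=-E[y_jh'(y_j)]\,\epsilon_{jj},\\ dR_{ij}&=E[f'(y_i)y_jg(y_j)]\,\epsilon_{ij}+E[f(y_i)y_jg'(y_j)]\,\epsilon_{jj}\qquad(i\ne j).\end{aligned} \tag{13}$$

This map is triangular, and its eigenvalues are positive by (12). In particular, the decoupling conditions (32)–(33) of [1] are not needed.

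The matrix $\mathbf R$ is $C^1$ in $(\mathbf G,\sigma)$. The implicit function theorem gives the equilibria $\mathbf G_\sigma$, which remain stable by continuity. Applied to the scalar equations (4), it also gives diagonal matrices $\mathbf D_\sigma\to\mathbf G_0$ at which every $E[h(y_i)]$ vanishes.

By (5), $\mathbf R(\mathbf D_\sigma)=\mathbf I+O(\sigma^{2K})$. Near $\mathbf G_0$, the map $\mathbf R$ has a Lipschitz inverse, uniformly for small $\sigma$. Hence $\|\mathbf G_\sigma-\mathbf D_\sigma\|=O(\sigma^{2K})$. □

### B.1 Proof of Theorem 1

For the pair (8), conditions (12) read

$$E[\phi'''(y)]=0,\quad E[y\phi''''(y)]<0,\quad E[\phi'(y)]>0,\quad E[y\phi''(y)]<0. \tag{14}$$

It suffices to find a gain satisfying (14) for each source separately. Fix a source $s$ with density $p$ and characteristic function $\chi$.

We first show that the functionals

$$E[\psi'''(s)],\quad E[s\psi''''(s)],\quad E[\psi'(s)],\quad E[s\psi''(s)] \tag{15}$$

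are linearly independent on the odd functions $\psi\in C_c^\infty$. Their kernels are the odd functions $-p'''$, $(sp)''''$, $-p'$ and $(sp)''$. A linear relation among these integrates to

$$c_0p+c_1(sp)'+c_2p''+c_3(sp)'''=0.$$

Integration over $\mathbb R$ gives $c_0=0$. The Fourier transform then gives

$$(c_3t^2-c_1)\chi'(t)=c_2t\chi(t).$$

Suppose that $c_3\ne0$. On each interval where the quadratic does not vanish, $\chi$ is a constant multiple of $|c_3t^2-c_1|^{c_2/(2c_3)}$. The constant is nonzero on the interval starting at $t=0$. It is zero on the unbounded interval, because $\chi$ decreases rapidly. These intervals are therefore distinct, and they meet at the positive root of the quadratic. There $\chi$ is flat from the right and a nonzero power from the left, which contradicts its smoothness.

Thus $c_3=0$. If $c_1\ne0$, the source is Gaussian. Hence $c_1=0$, and then $c_2=0$. This proves independence.

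We can therefore choose an odd $\psi\in C_c^\infty$ for which the values in (15) are $0,-\eta,\eta,-\eta$, with $\eta>0$ so small that $|\psi|\le m$. Replace the argument of each derivative in (15) by $ts$. The second quantity is then the $t$-derivative of the first. On a small closed interval around $t=1$, the first quantity takes opposite signs at the two ends, and the other three keep their signs.

Let $\phi_b(s)=\phi(bs)$. After integration by parts, each of the four quantities is an integral of $\psi$ against a kernel that depends continuously on $t$ in $L^1$. By Lemma 1 and the boundedness of $\phi$, their values for $\phi_b$ converge to those for $\psi$, uniformly on the interval, along a sequence $b\to\infty$.

For a large $b$ in this sequence, the first quantity therefore vanishes at some $t$, and the other three have the required signs there. The gain $a=bt$ satisfies (14). Lemma 2 with $K=4$ completes the proof. □

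### B.2 Proof of Theorem 3(a)

The solution of (9) is odd by uniqueness, so we consider $y>0$. Since $g'=1$ at every zero of $g$, we have $g>0$. Hence $f$ is convex, $f\ge-2y$ and $g'\le1+2yg$. The solution therefore exists for all $y$.

While $f\le0$, we have $g'\ge1$ and $f''\ge y$. So $f$ has a first positive zero $y_1$, and $g(y_1)\ge y_1$. On $[0,y_1]$, the function $f'$ is strictly convex, starts at $-2$ and has integral zero. This forces $f'(y_1)>2$. Consequently

$$4<\int_0^{y_1}g\le y_1g(y_1)\le g(y_1)^2,\qquad f(y_1+1)>2.$$

Beyond $y_1+1$, we have $g'<0$ whenever $g>1/2$. Thus $g$ is bounded, and (9) shows that all derivatives of $f$ and $g$ grow at most polynomially. Since $h(0)=1$, the pair is regular.

If $fg\le2$ throughout $[y_1,y_1+1]$, then $g'\ge-1$ there, so $g(y_1+1)>1$. This would give $fg>2$ at $y_1+1$, a contradiction. Therefore $fg$ rises from zero at $y_1$ to a value above two. By the mean value theorem, there are points $a>y_1$ at which $(fg)'(a)>0$ and $f(a)g(a)$ exceeds two by an arbitrarily small amount.

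For such a point, put $\rho=1/(f(a)g(a))<1/2$. Let $p$ have mass $1-\rho$ at zero and mass $\rho/2$ at each of $\pm1$. Its characteristic function $1-\rho+\rho\cos t$ is positive. At the gain $a$, the four quantities in (12) are

$$0,\qquad-\rho a(fg)'(a),\qquad-2(1-\rho)+\rho f'(a),\qquad\rho a g(a).$$

The second is negative and the fourth is positive. Because $f'(a)>f'(y_1)>2$, the third is positive when $\rho$ is close enough to $1/2$.

A $\delta$-perturbation changes these four functions of the gain by $O(\delta)$, locally uniformly. The first has a simple zero at $a$, so (12) holds at a nearby gain when $\delta$ is small. Lemma 2 applies with $K=5$. □

### B.3 Proof of Theorem 3(b)

Write $y_j=a_js_j+\nu_j$, where $\nu_j$ is the output noise, and put

$$\kappa_j=E[a_js_j\sin(a_js_j)]=-a_j\chi_j'(a_j)>0.$$

Averaging over $s_j$ alone annihilates $\cos y_j$ and $\sin y_j$. It therefore annihilates $g(y_j)$, $g'(y_j)$, $h(y_j)$ and $h'(y_j)$. Hence $\mathbf R=\mathbf I$ and (13) holds, at every noise level.

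The same averaging turns $y_jg(y_j)$ into $\kappa_jg'(\nu_j)$, and $y_j\sin y_j$ into $\kappa_j\cos\nu_j$. Since $f'(y)=yg(y)$, the eigenvalues of (13) are

$$\kappa_jE[\cos\nu_j]\qquad\text{and}\qquad\kappa_i\kappa_jE[g'(\nu_i)g'(\nu_j)]=\kappa_i\kappa_jE[\cos(\nu_i-\nu_j)].$$

They are positive because the noise is centered Gaussian. □

## C Proof of the Lower Bound

The first lemma rules out accidental cancellations in (5).

**Lemma 3.** *Let $h$ and $v$ be linearly independent even $C^1$ functions whose derivatives grow at most polynomially. For almost every $\delta$-perturbation of a given law, there is no $a\ne0$ with $E[h(as)]=E[v(as)]=0$.*

*Proof.* We may take $a>0$. For each such $a$, the vectors

$$\mathbf v_l(a)=\Big(\int h(as)\,\gamma_l(ds),\ \int v(as)\,\gamma_l(ds)\Big),\qquad l\ge1,$$

span $\mathbb R^2$. Otherwise some nonzero combination $w$ of $h$ and $v$ would satisfy $\int w(y)e^{-\lambda y^2}dy=0$ on a set of $\lambda$ accumulating at $1/(2a^2)$. By analyticity this would hold for all $\lambda>0$. As $w$ is even, uniqueness of the Laplace transform would give $w=0$.

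Fix $l<l'$ and all weights other than $t_l$ and $t_{l'}$. Consider the open set of gains where $\mathbf v_l(a)$ and $\mathbf v_{l'}(a)$ are independent. On it, the two equations of the lemma are linear in $(t_l,t_{l'})$ once the denominator of (6) is cleared. They determine this point as a $C^1$ function of $a$, and a $C^1$ curve has planar measure zero.

The exceptional set of weights is measurable, since it is closed when $a$ is restricted to a compact set. Fubini's theorem and a countable union over $l,l'$ finish the proof. □

The second lemma shows that too many conditions $(\mathrm C_k)$ prevent the algorithm from setting its gains.

**Lemma 4.** *Let $(f,g)$ be regular, and let $y$ be a symmetric random variable with all moments and a strictly positive characteristic function $\chi$. Then $E[h(y)]\ne0$ in each of the following cases:*

- *(i) $(\mathrm C_0)$–$(\mathrm C_5)$ hold;*
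- *(ii) $(\mathrm C_0)$–$(\mathrm C_4)$ hold and $y$ is unimodal;*
- *(iii) $(\mathrm C_1)$ holds, $f$ and $g$ are odd, and $y$ is unimodal.*

*Proof.* Let $Q(x)=\int_0^xh$. The conditions with even $k$ concern $f_e$ and $g_e$, and those with odd $k$ concern $f_o$ and $g_o$. We treat (i) and (ii) first.

*Case 1: $h''''$ is a multiple of $h$.* Since $h$ is even and of polynomial growth, either $h(x)=b\cos\omega x$ with $b\ne0$ and $\omega\ge0$, or $h$ is a polynomial of degree two. The first alternative gives $E[h(y)]=b\chi(\omega)\ne0$.

The second alternative is impossible. In it, $h''$ is not a multiple of $h$. By $(\mathrm C_0)$, one of $f_e,g_e$ equals $ch$. If $c\ne0$, then $(\mathrm C_2)$ forces the other to be constant or a polynomial of degree four. So $f_eg_e$ is a multiple of $h$ or has degree six. In the same way, $(\mathrm C_1)$ and $(\mathrm C_3)$ show that $f_og_o$ is zero or has degree four or eight. The two products add up to $1-h$, which has degree two. Hence $f_og_o=0$ and $1-h$ is a multiple of $h$, a contradiction.

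*Case 2: $h''''$ is not a multiple of $h$.* Then neither is $h''$. By $(\mathrm C_0)$, one of $f_e,g_e$ equals $ch$. If $c\ne0$, condition $(\mathrm C_2)$ says that the other has second derivative $c'h$. Condition $(\mathrm C_4)$ then forces $c'=0$, so that this other part is constant. In either event, $f_eg_e=\alpha h$ for a constant $\alpha$.

By $(\mathrm C_1)$, one of $f_o,g_o$ is a multiple of $Q$. Thus $f_og_o=wQ$, where $w$ is a multiple of the other odd part. Equation (3) becomes

$$(1+\alpha)Q'=1-wQ. \tag{16}$$

Evaluating at zero shows that $1+\alpha\ne0$. At all its zeros, $Q$ has the same nonzero slope, so its only zero is the origin. Therefore $Q(b)/b$, extended by $h(0)$ at $b=0$, has a fixed strict sign.

By Khinchine's theorem [8, Section V.9], a symmetric unimodal law is a mixture of uniform laws on intervals $[-b,b]$, $b\ge0$. The mean of $h$ on such an interval is $Q(b)/b$. This proves (ii).

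Under (i), the argument used for the even parts, now with $(\mathrm C_3)$ and $(\mathrm C_5)$, gives $w'''=0$. Since $w$ is odd, it is linear. Then $D=(1+\alpha)Q$ satisfies

$$D'=1-\beta xD,\qquad D(0)=0,$$

for some constant $\beta$. If $\beta<0$, the solution grows faster than any polynomial. If $\beta=0$, then $h$ is constant, which belongs to Case 1. Hence $\beta>0$, and integration by parts verifies that

$$D(x)=\frac1\beta\int_0^\infty e^{-t^2/(2\beta)}\sin(tx)\,dt.$$

It follows that

$$(1+\alpha)E[h(y)]=\frac1\beta\int_0^\infty t\,e^{-t^2/(2\beta)}\chi(t)\,dt>0.$$

This proves (i).

Finally, under (iii) equation (16) holds directly with $\alpha=0$, and the argument for (ii) applies. □

**Proof of Theorem 2.** After perturbation, the first source has a strictly positive characteristic function. It is unimodal if $p_1$ is.

Apply Lemma 3 to every source, and to every function $v=(f^{(k)})_e$ or $v=(g^{(k)})_e$ with $k\le5$ that is not a multiple of $h$. Discard the finitely many resulting null sets.

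Suppose that the conclusion fails. Then there are a sequence $\sigma\to0$ and equilibria $\mathbf G_\sigma\in\mathcal K$ with $\Delta(\mathbf G_\sigma)=o(\sigma^r)$. Pass to a subsequence and permute the outputs so that $\mathbf G_\sigma\to\operatorname{diag}(a_i)$, where all $a_i\ne0$.

The diagonal part $\mathbf D_\sigma$ of $\mathbf G_\sigma$ differs from it by $o(\sigma^r)$. The map $\mathbf R$ is Lipschitz on bounded sets, uniformly for $\sigma\le1$. Therefore

$$\mathbf R(\mathbf D_\sigma)=\mathbf I+o(\sigma^r). \tag{17}$$

By (4), $E[h(y_i)]=o(\sigma^r)$ at $\mathbf D_\sigma$. In the limit,

$$E[h(a_is_i)]=0\qquad\text{for all }i. \tag{18}$$

Apply Lemma 4 to $y=a_1s_1$. In each of the cases (a), (b) and (c), equation (18) shows that some $(\mathrm C_k)$ with $2k\le r$ fails. For the linear case of (c), note that every condition other than $(\mathrm C_1)$ holds automatically, so part (i) of the lemma applies.

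Let $k$ be the first index at which $(\mathrm C_k)$ fails, and choose $i\ne j$ with $C_{ij}\ne0$. Use (5) at $\mathbf D_\sigma$ with $K=k+1$. Each term of index below $k$ contains a multiple of $E[h(y_i)]$ or $E[h(y_j)]$, and so is $o(\sigma^r)$. Dividing the $(i,j)$ entry of (17) by $\sigma^{2k}$ and passing to the limit gives

$$E[f^{(k)}(a_is_i)]\;E[g^{(k)}(a_js_j)]=0.$$

Neither $(f^{(k)})_e$ nor $(g^{(k)})_e$ is a multiple of $h$. By (18) and Lemma 3, both factors are nonzero. This contradiction proves the theorem. □
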